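# Allocating Rounding Errors: A Cube-Root Barrier for Backward Error Analysis in Bean

Claude

*Autonomous unpublished manuscript*

## Abstract

The language Bean proves backward error bounds by *allocating* each rounding error to the inputs in fixed proportions. We determine how far this method can be improved. Consider a well-typed straight-line program with $n$ operations, none of them dead, in Bean's rounding model. Let $\mathrm{Opt}$ be its true worst-case backward error in units of the roundoff, measured on the most perturbed input.

Bean's bound can exceed $\mathrm{Opt}$ by a factor $n/2$. We show that the best allocation, which a linear program finds, gives a bound of at most $8n^{1/3}\mathrm{Opt}^{2/3}$. This is tight up to logarithmic factors. In particular, some programs have $\mathrm{Opt}=O(1)$, yet every analysis whose perturbation is differentiable in the rounding errors gives $\Omega(n^{1/3}/\log^2 n)$. We also show that approximating $\mathrm{Opt}$ within any constant factor, by any method, is NP-hard.

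## 1 Introduction

A backward error analysis explains a computed result as the exact result for perturbed data. The familiar analyses of sums, dot products and Horner's rule [4] build the perturbation by moving each rounding error back through the computation until it reaches the inputs. Kellison, Zielinski, Bindel and Hsu turned this practice into the type system of Bean [1]. Zielinski and Hsu extended it to many programs that reuse variables [2].

On its benchmarks, Bean reproduces the textbook bounds. But those bounds were obtained by the same method, so the agreement leaves a question open:

> How far can a bound obtained by distributing rounding errors be from the true backward error?

**Challenges.** The true backward error is a worst case over all data and all rounding errors of a best case over all perturbations. The best perturbation may depend on both in any way. It may also change values that Bean has promoted for reuse, which couples distant parts of a program.

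**Solution.** Bean's linear typing lets us eliminate the data. The true backward error becomes a ratio of two $\ell_1$ norms on a space of flows through the program. We then study this ratio using the geometry of normed spaces. Throughout, programs are straight-line and have no dead operations.

**Contribution 1: A barrier (Section 4).** We construct well-typed programs with constant backward error on which every differentiable analysis loses a factor $\Omega(n^{1/3}/\log^2 n)$. If variables may be reused freely, the exponent rises to $1/2$.

**Contribution 2: An analysis that meets the barrier (Section 5.1).** We prove that a polynomial-time analysis is within a factor $11n^{1/3}$ of the truth on every well-typed program of this kind.

**Contribution 3: Hardness (Section 5.2).** Unless $\mathrm{NP}=\mathrm{coNP}$, no sound type system with short, efficiently checkable derivations comes within a constant factor of the truth. Under the Exponential Time Hypothesis, polynomial-time inference must lose a factor $n^{\Omega(1/\log\log n)}$.

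## 2 Background and Overview

We write $\|\cdot\|$ for the maximum norm. Logarithms written $\log$ have base two.

### 2.1 Backward Error and Witnesses

Bean uses Olver's model [3]. Each operation $g$ returns its exact result multiplied by $e^{\delta_g}$, where all that is known is $|\delta_g|\le\varepsilon$. Write $F(x,\delta)$ for the output on input $x$, so that $F(x,0)$ is the exact result.

Inputs are either *linear* or *discrete*, and only linear inputs may be perturbed. For a vector $s$ indexed by the linear inputs, let $xe^s$ be the result of multiplying each $x_i$ by $e^{s_i}$.

**Definition 2.1 (Optimal Backward Error).** A *witness* for $(x,\delta)$ is a vector $s$ with $F(xe^s,0)=F(x,\delta)$. For a program $P$, let $\mathrm{Opt}(P)$ be the infimum of those $\beta$ for which every $(x,\delta)$ has a witness with $\|s\|\le\beta\|\delta\|$.

Thus $\mathrm{Opt}(P)\,\varepsilon$ is the best common grade for the linear inputs that is sound for every $\varepsilon$.

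**Definition 2.2 (Differentiable Analysis).** A *differentiable analysis with bound $\beta$* at an input $x$ is a map $\delta\mapsto s(\delta)$, defined near $0$ and differentiable at $0$, such that $s(\delta)$ is a witness for $(x,\delta)$ and $\|s(\delta)\|\le\beta\|\delta\|$.

The map may depend on $x$ arbitrarily. The witnesses for the arithmetic primitives in [1] and [2] are linear in $\delta$, so analyses composed from them are differentiable.

### 2.2 Motivating Examples

Compute $x_0x_1\cdots x_n$ from left to right. Bean gives $x_0$ the grade $n\varepsilon/2$. Yet $s_i=\frac1{n+1}\sum_g\delta_g$ is a witness, so $\mathrm{Opt}<1$. Here Bean has merely chosen poor proportions.

Our barrier comes from programs for which no proportions are good. Suppose that each output is a monomial of degree at most one in each of $m$ linear inputs. An allocation must place every rounding error somewhere with total weight at least one, so some input receives weight $n/m$.

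A witness that sees the whole vector $\delta$ can do better, because one perturbation can correct many outputs at once. We will make $n/m$ nearly $n^{1/3}$ while keeping $\mathrm{Opt}$ bounded.

**Remark (Scope).** Our lower bounds concern analyses that are sound for the rounding model, as Bean is. They do not restrict analyses that exploit bit-level properties of a particular floating-point format.

## 3 Straight-Line Bean

### 3.1 Programs

We consider well-typed Bean programs on tuples of numbers whose only case expressions pass on a division-by-zero error. After inlining bindings and tuples, such a program is a list of *nodes*. The nodes are the *leaves* $X$, which are the linear inputs, and the *gates* $G$, with $|G|=n\ge1$. A gate has one of two forms:

- `add`, `sub`, `mul` or `div`, applied to two distinct earlier nodes, its *children*;
- `dmul` $z\ u$, with child $u$ and *multiplier* $z$. The multiplier is a discrete input or an earlier node promoted with `!`.

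Linearity says that each node is a child of at most one gate, and that promoted nodes and outputs are not children. The child relation is therefore a forest, and promoted nodes and outputs are roots. A promoted node may serve as a multiplier any number of times.

A gate is *dead* if the outputs, on runs without division by zero, do not depend on its rounding error. From now on, a *program* is a list as above with no dead gates.

### 3.2 Shifts and Flows

For $\delta\in\mathbb R^G$, a *solution* assigns a number $s_v$ to every node according to the middle column below. We put $s_z=0$ for a discrete input $z$. A *flow* assigns a number $w_v$ to every node according to the right column.

| Node | Solution | Flow |
|---|---|---|
| $g=u\pm v$ | $s_u=s_v=s_g+\delta_g$ | $w_u+w_v=w_g$ |
| $g=u\cdot v$ | $s_u+s_v=s_g+\delta_g$ | $w_u=w_v=w_g$ |
| $g=u/v$ | $s_u-s_v=s_g+\delta_g$ | $w_u=-w_v=w_g$ |
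| $g=$ `dmul` $z\ u$ | $s_z+s_u=s_g+\delta_g$ | $w_u=w_g$ |
| output $o$ | $s_o=0$ | no condition |
| other root $z$ | no condition | $w_z=\sum_{g\text{ with multiplier }z}w_g$ |

The *cost* of a solution is $\|s_X\|$, its largest magnitude on a leaf.

A solution always exists. Put $s=0$ at the roots and work downward. An addition or subtraction passes $s_g+\delta_g$ to both children. Any other gate passes it to one chosen child, negated if that child is a denominator, and passes $0$ to the other child, if there is one. We call this a *push-down*. It is linear in $\delta$ and costs at most $n\|\delta\|$.

An *allocation* is a matrix $\Gamma$ such that $\Gamma\delta$ is a solution for every $\delta$. Its bound is the largest $\ell_1$ norm of a row indexed by a leaf. Let $\mathrm{Alloc}(P)$ be the least such bound. The constraints on $\Gamma$ are linear, so a linear program of polynomial size computes $\mathrm{Alloc}(P)$.

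### 3.3 Main Theorems

**Theorem 3.1 (Flow Formula).** For every input, the restriction to $X$ of any solution is a witness. Every $\delta$ has a solution of cost at most $\mathrm{Opt}(P)\|\delta\|$, and
$$\frac12\ \le\ \mathrm{Opt}(P)\ =\ \max_{\text{flows }w\ne0}\frac{\|w_G\|_1}{\|w_X\|_1}\ \le\ n .$$

**Theorem 3.2 (Barrier).** For all sufficiently large $n$ and all $b\in[1,n]$, there is a program $P$ with at most $n$ gates, using only `dmul` and promotion, such that:

1. $\mathrm{Opt}(P)=O(b)$;
2. at any input with no zero entry, every differentiable analysis has bound $\Omega(n^{1/3}b^{2/3}/\log^2 n)$.

The implied constants are absolute.

**Theorem 3.3 (Allocation).** Every program with $n$ gates satisfies
$$\mathrm{Opt}(P)\ \le\ \mathrm{Alloc}(P)\ \le\ 8\,n^{1/3}\,\mathrm{Opt}(P)^{2/3}\ \le\ 11\,n^{1/3}\,\mathrm{Opt}(P).$$

**Theorem 3.4 (Hardness).** The following hold even for programs that use only `dmul` and promotion.

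1. For every constant $C$, approximating $\mathrm{Opt}$ within a factor $C$ is NP-hard.
2. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound proof system with polynomial-size, polynomial-time checkable derivations proves a bound of at most $C\cdot\mathrm{Opt}(P)$ for every $P$.
3. Under the Exponential Time Hypothesis, there is $c>0$ such that no polynomial-time algorithm approximates $\mathrm{Opt}$ within a factor $n^{c/\log\log n}$.

The proof of Theorem 3.1 is postponed to Section 6. We begin with the examples, which do not need it.

## 4 Example Programs

Let $k=2^d$, and let $H$ be the Walsh–Hadamard matrix, with entries $H_{ij}=(-1)^{i\cdot j}$ for $i,j\in\{0,1\}^d$. Write $H_I$ for its restriction to a set $I$ of rows.

We use a theorem of Talagrand [5] on subsets of characters (see also [6]), in the following weakened form. There are absolute constants $c_0,C_0>0$ such that, for all large $k$, some set $I$ with $|I|\ge c_0k$ satisfies
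$$\|y\|_2\le \frac{C_0\log k}{k}\,\|H_I^{\mathsf T}y\|_1\qquad\text{for all }y\in\mathbb R^I .$$

Fix such an $I$. By linear programming duality, the least $\|u\|$ with $H_Iu=a$ equals $\max\{\langle a,y\rangle:\|H_I^{\mathsf T}y\|_1\le1\}$. Hence, for every $a\in\mathbb R^I$, there is $u$ with
$$H_Iu=a\qquad\text{and}\qquad\|u\|\le \frac{C_0\log k}{k}\,\|a\|_2.\tag{1}$$

### 4.1 A Multiplicative Butterfly

Our program runs the fast Walsh–Hadamard transform in the exponents. It avoids division by keeping a positive and a negative copy of each value.

For $0\le t\le d$, $i\in\{0,1\}^d$ and $\sigma=\pm1$, introduce a leaf $c_t(i,\sigma)$ and a promoted node $v_t(i,\sigma)$. Let $i[t{\mapsto}b]$ denote $i$ with bit $t$ set to $b$. Put $v_0(i,\sigma)={!}c_0(i,\sigma)$. For $t\ge1$, use two `dmul` gates to compute
$$v_t(i,\sigma)={!}\Big(v_{t-1}\big(i[t{\mapsto}0],\sigma\big)\cdot\big(v_{t-1}\big(i[t{\mapsto}1],(-1)^{i_t}\sigma\big)\cdot c_t(i,\sigma)\big)\Big).$$

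There is one output for each $i\in I$. It is computed from a fresh leaf by a *tail* of $\ell$ `dmul` gates. The first has multiplier $v_d(i,+1)$, and the others have a discrete input $z$ as multiplier. Finally, delete the nodes that no output uses.

Each leaf is consumed once, so the program is well typed. All exponents are nonnegative, so no remaining gate is dead. There are at most $4kd+k\ell$ gates and at most $2k(d+2)$ leaves.

Every output is a monomial in the leaves, in $z$, and in the factors $e^{\delta_g}$. Let $L_{il}$ be the exponent of leaf $l$ in output $i$, and let $K_{ig}$ be the exponent of $e^{\delta_g}$. Then $s$ is a witness whenever
$$Ls=K\delta.\tag{2}$$
At an input with no zero entry, (2) is also necessary.

Follow a path downward from $v_d(i,+1)$. The step from level $t$ replaces bit $i_t$ by a chosen bit $j_t$, and multiplies the sign by $(-1)^{i_tj_t}$. The endpoint therefore determines the path. This gives two facts:

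- every entry of $L$ is $0$ or $1$;
- the leaf $c_0(j,\sigma)$ occurs in output $i$ exactly when $\sigma=H_{ij}$.

**Lemma 4.1.** The program has $\mathrm{Opt}\le\max\{2,\ C_0\,\ell\log k/\sqrt k\}$.

*Proof.* By homogeneity of (2), assume $\|\delta\|\le1$. For $t\ge1$, shift $c_t(i,\sigma)$ by the sum of the two errors made in computing $v_t(i,\sigma)$. These shifts have magnitude at most $2$ and account for every error outside the tails.

Let $a_i$ be the sum of the errors in tail $i$, so that $\|a\|_2\le\ell\sqrt k$. Take $u$ from (1), and shift $c_0(j,\sigma)$ by $\sigma u_j$. This contributes $\sum_jH_{ij}u_j=a_i$ to row $i$ of $Ls$. Leaving the other leaves unshifted, we obtain (2). ∎

**Lemma 4.2.** At an input with no zero entry, every differentiable analysis has bound $\beta\ge c_0\ell/(2d+4)$.

*Proof.* Since $s(0)=0$, the derivative $\Gamma$ of $s$ at $0$ satisfies $\|\Gamma\delta\|\le\beta\|\delta\|$. Each row of $\Gamma$ thus has $\ell_1$ norm at most $\beta$.

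Differentiating (2) gives $L\Gamma=K$. For a gate $g$ in tail $i$,
$$1=K_{ig}=\sum_lL_{il}\Gamma_{lg}\le\sum_l|\Gamma_{lg}|.$$
Summing over all tail gates gives $c_0k\ell\le 2k(d+2)\beta$. ∎

*Proof of Theorem 3.2.* Let $k$ be the least power of two that is at least $(n\log n/b)^{2/3}$, and let $\ell=\lfloor n/(2k)\rfloor$. Then $k\to\infty$ with $n$, uniformly in $b$. For large $n$ we have $4kd\le n/2$ and $\ell\ge n/(4k)$, so there are at most $n$ gates.

Lemma 4.1 gives $\mathrm{Opt}\le\max\{2,C_0b\}$. Lemma 4.2 gives
$$\beta=\Omega\Big(\frac{n}{k\log n}\Big)=\Omega\Big(\frac{n^{1/3}b^{2/3}}{\log^{5/3}n}\Big).\qquad∎$$

### 4.2 Dropping Linearity

The loss is larger in a language that permits reuse, such as that of [2]. In the next statement only, we consider arbitrary straight-line code made of multiplications and divisions, on inputs with no zero entry.

**Proposition 4.3.** For infinitely many $n$, there is such code with $n$ operations and $\mathrm{Opt}=O(\log n)$ on which every differentiable analysis has bound $\Omega(\sqrt{n/\log n})$.

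*Proof.* Take $k$ linear inputs $v_0(j)$. With one multiplication or division each, compute
$$v_t(i)=v_{t-1}(i[t{\mapsto}0])\cdot v_{t-1}(i[t{\mapsto}1])^{(-1)^{i_t}}.$$
For each $i\in I$ separately, divide an input by itself and square the result $p=\lceil d/2\rceil$ times. Output the product of this value with $v_d(i)$. The total number of operations is $n=\Theta(k\log k)$, and the witnesses are the solutions of (2) with $L=H_I$.

On logarithms, each level acts as $\sqrt2$ times an orthogonal map. For $\|\delta\|\le1$, it follows that
$$\|K\delta\|_2\le\sqrt k\sum_{t=1}^d2^{(d-t)/2}+2^{p+1}\sqrt k\le7k.$$
By (1), $\mathrm{Opt}\le7C_0\log k$.

The self-division $g$ for output $i$ has $K_{ig}=2^p\ge\sqrt k$. Since $|L_{il}|=1$, the argument of Lemma 4.2 gives $|I|\sqrt k\le k\beta$. ∎

## 5 Inference and Its Limits

### 5.1 Inferring Good Allocations

We split the rounding errors into two parts. One part can be pushed down cheaply. The other lies in a space of small dimension, where the following lemma applies.

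**Lemma 5.1.** Let $\chi_1,\dots,\chi_k\in\{0,\pm1\}^G$ have disjoint supports. There is a linear map sending each $a\in\mathbb R^k$ to a solution for $\sum_ia_i\chi_i$ of cost at most $\sqrt k\,\mathrm{Opt}(P)\|a\|$.

*Proof.* Take $k$ rows of a Hadamard matrix of order $R\ge k$, and call the resulting columns $h_1,\dots,h_R\in\{\pm1\}^k$. Then $\sum_jh_jh_j^{\mathsf T}$ is $R$ times the identity.

By Theorem 3.1, the error vector $\sum_i(h_j)_i\chi_i$ has a solution $s^j$ of cost at most $\mathrm{Opt}(P)$. Send $a$ to $\sum_j\gamma_js^j$, where $\gamma_j=\langle a,h_j\rangle/R$. This is a solution because $a=\sum_j\gamma_jh_j$. The cost bound follows from
$$\|\gamma\|_1\le\sqrt R\,\|\gamma\|_2=\|a\|_2\le\sqrt k\,\|a\|.\qquad∎$$

*Proof of Theorem 3.3.* Solutions give witnesses, so $\mathrm{Opt}\le\mathrm{Alloc}$. For the upper bound, fix an integer $\ell\ge1$.

**Segments.** Call a gate *heavy* if its subtree in the forest contains more than $\ell$ gates, and *light* otherwise. The parent of a heavy gate is heavy.

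Heavy gates with no heavy child have disjoint subtrees, so there are at most $n/\ell$ of them. There are no more gates with two heavy children than that. Hence the heavy gates split into at most $2n/\ell$ downward paths, in each of which every gate but the last has the next gate as its only heavy child.

Cut these paths into *segments* of at most $\ell$ gates. This can be done with $k\le3n/\ell$ segments. The first gate of a segment is either a root or a child of the last gate of another segment.

**Splitting the errors.** For a segment $g_1,\dots,g_p$, listed downward, set $\sigma_1=1$. Set $\sigma_{j+1}=-\sigma_j$ if $g_{j+1}$ is the denominator of $g_j$, and $\sigma_{j+1}=\sigma_j$ otherwise. Let $\chi$ have entry $\sigma_j$ at $g_j$ and zeros elsewhere, and let $a=\langle\chi,\delta\rangle/p$. Doing this for every segment gives a linear decomposition
$$\delta=\sum_{i=1}^ka_i\chi_i+\delta',\qquad\langle\chi_i,\delta'\rangle=0\ \text{ for all }i.$$

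Assume $\|\delta\|\le1$. Then $\|a\|\le1$, so Lemma 5.1 solves the first part at cost at most $\sqrt{3n/\ell}\;\mathrm{Opt}$. The entries of $\delta'$ have magnitude at most $2$ on heavy gates and at most $1$ on light gates.

**Pushing down the remainder.** Apply the push-down to $\delta'$, choosing the next gate of the segment whenever there is one. Along a segment,
$$\sigma_j\,(s_{g_j}+\delta'_{g_j})=s_{g_1}+\sum_{i\le j}\sigma_i\delta'_{g_i}.$$
If $s_{g_1}=0$, then every gate of the segment passes down at most $2\ell$ in magnitude, and the last gate passes down exactly $0$. By induction from the roots, $s_{g_1}=0$ in every segment.

A path from a root to a leaf ends with at most $\ell$ light gates. The push-down therefore costs at most $3\ell$.

Adding the two linear solutions gives
$$\mathrm{Alloc}\le3\ell+\sqrt{3n/\ell}\;\mathrm{Opt}.$$
Put $t=n^{1/3}\mathrm{Opt}^{2/3}$ and $\ell=\lceil t\rceil$. Since $\mathrm{Opt}\ge1/2$, we have $t\ge1/2$ and $\ell\le2t$. So $\mathrm{Alloc}\le(6+\sqrt3)\,t\le8t$. The last inequality of the theorem also follows from $\mathrm{Opt}\ge1/2$. ∎

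### 5.2 Hardness of Approximation

Let $\mathrm{mc}$ denote the size of a maximum cut in a graph. We use the following result of Berman and Karpinski [9]. There is $\gamma>0$ such that, given a graph with $N$ vertices and maximum degree three and a number $\kappa\le3N/2$, it is NP-hard to distinguish $\mathrm{mc}\le\kappa$ from $\mathrm{mc}\ge\kappa+\gamma N$.

*Proof of Theorem 3.4.* We encode the cut as a ratio of norms, amplify the gap, and realize the ratio by a program.

**A ratio of norms.** Orient the edges arbitrarily. For $y=(p,q,t)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$, put $e_i=p_i+q_i+t$. Let $A$ and $B$ be the nonnegative integer matrices whose rows are the linear forms in
$$\|Ay\|_1=\sum_{(i,j)\text{ an edge}}|p_i+q_j+t|+|3Nt|,\qquad\|By\|_1=\sum_i\big(|p_i|+|q_i|+|2e_i|\big).$$
We claim that the maximum of $\|Ay\|_1/\|By\|_1$ is $\rho=3+\mathrm{mc}/N$.

Let $J$ be the interval with endpoints $0$ and $-t$, and let $D=\sum_i\operatorname{dist}(p_i,J)$. On the cube $J^N$, the convex function $\sum_{(i,j)}|p_i-p_j|$ attains its maximum at a vertex, and that maximum is $\mathrm{mc}\,|t|$. Since $p_i+q_j+t=p_i-p_j+e_j$ and degrees are at most three,
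$$\|Ay\|_1\le(\mathrm{mc}+3N)|t|+3D+3\|e\|_1.$$
Since $|q_i|\ge|p_i+t|-|e_i|$,
$$\|By\|_1\ge N|t|+2D+\|e\|_1.$$
So $\|Ay\|_1\le\rho\|By\|_1$. Equality holds when $t=-1$, $p$ is the indicator of one side of a maximum cut, and $q_i=1-p_i$. This proves the claim.

We also have $\|y\|_1\le2\|By\|_1$, because $|t|\le|p_1|+|q_1|+|e_1|$.

**Amplification.** Let $A_r$ and $B_r$ be the $r$-th Kronecker powers. Suppose that $\|My\|_1\le\mu\|By\|_1$ for all $y$. Applying this inequality to each slice of a tensor gives $\|(M\otimes M')y\|_1\le\mu\|(B\otimes M')y\|_1$ for every matrix $M'$, and likewise in any other position. Replacing the factors one at a time yields
$$\|A_ry\|_1\le\rho^r\|B_ry\|_1,\qquad\|y\|_1\le2^r\|B_ry\|_1.\tag{3}$$
The tensor power of a maximizer attains equality in the first bound.

**The program.** Put $T=2(8N)^r$. The entries of $A_r$ and $B_r$ together sum to at most $T$, and $2^r\le\rho^r\le T$. Build the following nodes.

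- For each row $\alpha$ of $A_r$, apply $T^3$ `dmul` gates with a discrete input as multiplier to a fresh leaf. Promote the result and call it $v_\alpha$.
- For each row $\alpha$ of $B_r$, promote a fresh leaf and call it $u_\alpha$.
- For each column $j$, multiply a fresh leaf $(A_r)_{\alpha j}$ times by each $v_\alpha$ and $T(B_r)_{\alpha j}$ times by each $u_\alpha$. Output the result. This uses $m_j$ gates, where $\sum_jm_j\le T^2$.

The program has $n\le T^4+T^2=N^{O(r)}$ gates, none of them dead. A flow is determined by its values $y_j$ at the outputs. Its value at $v_\alpha$ is $(A_ry)_\alpha$, and its value at $u_\alpha$ is $T(B_ry)_\alpha$. Theorem 3.1 gives
$$\mathrm{Opt}=\max_{y\ne0}\frac{T^3\|A_ry\|_1+\sum_jm_j|y_j|}{T\|B_ry\|_1+\|A_ry\|_1+\|y\|_1}.$$
By (3), the denominator lies between $T\|B_ry\|_1$ and $3T\|B_ry\|_1$, and $\sum_jm_j|y_j|\le T^3\|B_ry\|_1$. Therefore
$$\tfrac13T^2\rho^r\le\mathrm{Opt}\le2T^2\rho^r.$$
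The two cases of the cut problem thus give ranges for $\mathrm{Opt}$ that are separated by a factor of at least $(1+\gamma/5)^r/6$.

**Conclusions.** A large constant $r$ proves part 1. For part 2, a derivation of a bound within a factor $C$ of the optimum would certify that we are in the case $\mathrm{mc}\le\kappa$. This would give $\mathrm{coNP}\subseteq\mathrm{NP}$.

For part 3, reduce 3-SAT with $\nu$ variables to the cut problem with $N\le\nu^a$, for a constant $a$. Take $r=\lceil N^{1/(2a)}\rceil$. Then $\log n=O(r\log N)$, so time polynomial in $n$ is $2^{O(\sqrt\nu\log\nu)}$. Also $\log n/\log\log n=O(r)$. For small enough $c$ and large $N$, the factor $n^{c/\log\log n}$ is less than $(1+\gamma/5)^r/6$. An algorithm achieving this factor would decide 3-SAT in time $2^{o(\nu)}$, which the hypothesis forbids. ∎

## 6 Semantics and Metatheory

We now connect solutions and flows to the execution of programs.

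*Proof of Theorem 3.1.*

**Solutions give witnesses.** Let $\hat v$ be the value of node $v$ in the run $(x,\delta)$, and let $s$ be a solution. We claim that $v$ has value $\hat ve^{s_v}$ in the exact run on $xe^{s_X}$. This is immediate at the leaves. At $g=u\pm v$, the exact value is
$$(\hat u\pm\hat v)\,e^{s_g+\delta_g}=\hat g\,e^{s_g}.$$
At the other gates, the exponents add or subtract as the table requires. In particular, the two runs meet a zero divisor at the same place or not at all. Since $s$ vanishes at the outputs, their results agree.

**Duality.** Minimizing the cost of a solution is a feasible linear program. Give a multiplier to each of its equations, and let $w_g$ be the sum of the multipliers of the one or two equations of gate $g$. Let $w_l$ be the coefficient of a leaf variable $s_l$ in the resulting combination of equations.

The gate variables cancel from this combination exactly when the flow conditions hold. An output imposes no condition, because its equation $s_o=0$ has a free multiplier. The combination then reads $\langle w_X,s_X\rangle=\langle w_G,\delta\rangle$. By duality, the least cost of a solution is
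$$\max\{\langle w_G,\delta\rangle:\ w\text{ a flow},\ \|w_X\|_1\le1\}.\tag{4}$$

Applying the identity to a push-down of $\delta=\operatorname{sign}(w_G)$ gives $\|w_G\|_1\le n\|w_X\|_1$. So the maximum in the theorem exists and is at most $n$. Call it $\rho$. By (4), every $\delta$ has a solution of cost at most $\rho\|\delta\|$. Hence $\mathrm{Opt}\le\rho$.

**Flows as derivatives.** Choose a number $y_o$ for each output and a number $\lambda_g$ for each gate $g=u\pm v$. Working backward through the program, these determine a unique flow $w(\lambda,y)$ such that
$$w_u=\lambda_gw_g\quad\text{at each such gate},\qquad w_o=y_o+\sum_{g\text{ with multiplier }o}w_g\quad\text{at each output}.$$
This flow is polynomial in $(\lambda,y)$. Every flow that is nonzero at all gates has this form.

Consider a run in which no value is zero, and put
$$\Phi(x,\delta)=\sum_oy_o\ln|F_o(x,\delta)|,\qquad\lambda_g=\frac{\hat u}{\hat u\pm\hat v}.$$
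By the chain rule, $w=w(\lambda,y)$ satisfies $w_g=\partial\Phi/\partial\delta_g$ at the gates and $w_l=\partial\Phi/\partial\ln|x_l|$ at the leaves.

The outputs are rational functions of $x$ and the factors $e^{\delta_g}$, and no gate is dead. So for each gate $g$, some such run and some $y$ give $w_g\ne0$. The flows that are nonzero at all gates are therefore dense in the space of flows.

**Realizing the ratios.** This step uses linearity. Let any $\lambda_g\notin\{0,1\}$ be given. Assign the value $1$ to all discrete inputs and all roots, and work down the forest. A gate with value $t\ne0$ gives its children the following values:

- $\lambda_gt$ and $(1-\lambda_g)t$ for `add`;
- $\lambda_gt$ and $(\lambda_g-1)t$ for `sub`;
- $t$ and $1$ for `mul` and `div`;
- $t$ for `dmul`.

No node has two parents, so no conflict arises. We obtain an input $x$ whose exact run has no zero value and has the prescribed ratios.

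Let $w=w(\lambda,y)$ and $\beta>\mathrm{Opt}$. For $\delta=\varepsilon\operatorname{sign}(w_G)$, there is a witness $s$ with $\|s\|\le\beta\varepsilon$. Expanding $\Phi(x,\delta)=\Phi(xe^s,0)$ as $\varepsilon\to0$ gives
$$\varepsilon\|w_G\|_1=\langle w_X,s\rangle+O(\varepsilon^2)\le\beta\varepsilon\|w_X\|_1+O(\varepsilon^2).$$
Thus $\|w_G\|_1\le\beta\|w_X\|_1$. This extends to all $\lambda$ by continuity, and then to all flows by density. Hence $\rho\le\mathrm{Opt}$.

**The bound $1/2$.** Let every $\lambda_g$ be $1/2$, and let $y$ be the indicator of an output that is a gate. Each gate $g$ passes a total absolute weight of at most $2|w_g|$ to its operands, and the leaves receive nothing else. So $\|w_X\|_1\le2\|w_G\|_1$. ∎

The lower bound in this proof used only arbitrarily small errors. The value of $\mathrm{Opt}$ is therefore unchanged if soundness is required only for sufficiently small $\varepsilon$.

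## 7 Related Work

**Static backward error analysis.** The language and the form of its guarantees are due to Kellison et al. [1]. Their inference algorithm is optimal relative to their typing rules. Zielinski and Hsu [2] search among different ways to distribute errors and support variable reuse. We know of no earlier bound on how far such analyses must be from the true backward error. Our barrier concerns the witnesses that these analyses build. Their semantic categories also admit nondifferentiable backward maps.

**Linearized error analysis.** Propagating relative sensitivities through a computation graph goes back to Bauer [12]. Miller and Spooner [13] and Larson and Sameh [14] compare the first-order effects of rounding errors and of data perturbations at a given input. Theorem 3.1 starts from that comparison. For Bean programs, it removes the search over inputs and gives a bound that holds beyond first order.

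**Zonotope containment.** The flow formula asks when one zonotope contains another. That problem is coNP-complete [16], and the search for an allocation is an instance of the linear relaxation of Sadraddini and Tedrake [15]. Square-root guarantees for this relaxation are known [17], and Lemma 5.1 is an elementary bound of the same kind. The improvement to the exponent $1/3$ uses the forest structure that Bean's typing enforces.

**Normed spaces and hardness.** Statement (1) is a Kashin representation [7, 8]. The proof of Lemma 4.2 is a form of the classical trace argument against linear selections. Our contribution there is to realize both efficiently in a well-typed program. Tensor powers were used to amplify the hardness of matrix norms by Bhaskara and Vijayaraghavan [10]. Our encoding of a cut as a ratio resembles the reduction of Gupta, Talwar and Witmer [11].

## 8 Conclusion and Future Directions

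For straight-line programs without dead operations, better allocations reduce Bean's worst-case overestimate from order $n$ to order $n^{1/3}$. Up to logarithmic factors, no differentiable analysis improves on this. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time analysis of any kind reaches a constant factor.

**Nondifferentiable analyses.** Our hardness factor $n^{c/\log\log n}$ is smaller than $n^{1/3}$. It remains open whether an efficient analysis that clips or thresholds the errors can break the cube-root barrier on all programs.

**Sharper examples.** Theorems 3.2 and 3.3 differ by logarithmic factors, and the set $I$ in Section 4 is not explicit. It would also be useful to know whether a standard numerical algorithm exhibits a growing gap between $\mathrm{Alloc}$ and $\mathrm{Opt}$.
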